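# STEEPEST DESCENT IN DP OPTIMIZATION: THE WORST-CASE NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the steepest descent method that moves from one breakpoint to the next on a difference of convex polyhedral (DP) functions. Suppose that the two components have $l_1$ and $l_2$ affine pieces in $\mathbb{R}^n$, and let $\nu=\min\{n,l_1\}$. We prove that the method makes fewer than $(el_1/\nu)^{\nu l_2}$ steps. If $l_1\ge 2$ and $l_2\le\nu$, this bound is sharp up to an absolute constant factor in the exponent. In particular, for $n=l_1=l_2=l$ the worst case is $2^{\Theta(l^2)}$ steps, although there are at most $4^l$ pairs of active sets. The lower bound is attained on functions all of whose local minimizers are global.

**Key words:** *nonsmooth optimization, DP optimization, piecewise linear functions, steepest descent, worst-case complexity*

**Mathematics Subject Classification:** *65K05, 90C26, 90C60*

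---

## 1 Introduction

A continuous piecewise linear (PWL) function can be written as a difference $f=f_1-f_2$ of two convex polyhedral functions. Given such a DP representation, one can compute a steepest descent direction exactly, together with the first point in this direction at which a new affine piece becomes active. Bagirov and Ugon [2, Proposition 6.1] describe this step. They do not iterate it: their exact algorithm uses the direction to select a piece of $f_2$ and then solves a convex problem to optimality.

It is natural to ask how long the computation takes if the step itself is repeated. For a convex function the slope decreases from step to step, so no active set recurs. For a DP function the slope can increase, and the path can return to a region of linearity that it has left. Counting regions then gives no bound.

Let $T(n,l_1,l_2)$ be the worst-case number of steps in $\mathbb{R}^n$ when $f_1$ and $f_2$ have at most $l_1$ and $l_2$ pieces, and let $\nu=\min\{n,l_1\}$. We show that
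$$
\Big(\frac{el_1}{\nu}\Big)^{c\,\nu l_2}\le 1+T(n,l_1,l_2)\le\Big(\frac{el_1}{\nu}\Big)^{\nu l_2}
$$
with an absolute constant $c>0$. The upper bound always holds, and the lower bound holds for $l_1\ge2$ and $l_2\le\nu$. In this range, subtracting a function with $l_2$ pieces raises the convex worst case to a power of order $l_2$.

The upper bound comes from an analysis of the slowest step of a run. The lower bound comes from a system of nested loops, all driven by the same polytope.

Section 2 reviews earlier work and Section 3 fixes notation. The method and the upper bound are presented in Section 4. Section 5 develops tools for the lower bound, which is proved in Section 6. Section 7 contains examples and Section 8 concluding remarks.

## 2 Related work

Steepest descent with exact line search can converge to a nonstationary point of a convex PWL function. In contrast, the steepest descent trajectory of such a function has finitely many segments; see [10, Chapter VIII] for both facts. An early finite steepest ascent method for concave PWL functions is given in [3]. Exponential examples for the related gravitational method of linear programming appear in [12].

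For nonconvex PWL functions, Griewank, Walther, Fiege and Bosse [9] design a descent method that follows the steepest descent trajectory in the convex case. Their convergence proof covers that case only. Finite methods based on other steps include the active signature method [8], global codifferential descent [6] and the algorithms of [2]. In particular, Algorithm 6.3 of [2] solves at most $l_2$ convex subproblems.

In the plane, steepest descent paths of nonconvex PWL functions have been studied as rivers on triangulated terrains. De Berg et al. [4] show that river networks have cubic worst-case complexity in the number of triangles, with paths crossing the same triangles repeatedly. We claim no priority for the planar form of the slope comparison used in Section 4.

We know of no published bound on the number of steps for general DP functions in dimension three or more, and of no lower bound that is superexponential in the number of pieces.

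Several of our tools are classical. The recurrence in Theorem 4.4 is that of Erdős and Szekeres [7]. Proposition 5.1 is an exact penalty argument based on Hoffman's bound [11]. Proposition 5.2 is an elementary form of the separation of slow and fast variables. The polytope in Proposition 5.3 is a variant of the polytopes with large shadows in [1], written in the sawtooth form familiar from [13]. The new ingredient of the lower bound is the sharing of one such polytope among many nested loops.

## 3 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, "conv" for the convex hull, and $f'(x,d)$ for the directional derivative. The problem under consideration is
$$
\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{subject to } x\in\mathbb{R}^n,
$$
where
$$
f_k(x)=\max_{i\in I_k}\varphi_{ki}(x),\qquad \varphi_{ki}(x)=\langle a^{ki},x\rangle-b_{ki},\qquad |I_k|=l_k,\quad k=1,2.
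$$
The active sets are $R_k(x)=\{i\in I_k:\varphi_{ki}(x)=f_k(x)\}$, and $\partial f_k(x)=\operatorname{conv}\{a^{ki}:i\in R_k(x)\}$.

We use two elementary facts. If an index is active at both ends of a segment, then $f_k$ is affine on the segment. If $f_k$ is affine on a segment, then an index active at an interior point of the segment is active on all of it.

For $j\in R_2(x)$ let $v(j)$ be the point of $\partial f_1(x)$ nearest to $a^{2j}$, and put $d(j)=a^{2j}-v(j)$. Let $D(x)$ be the set of those vectors $d(j)$ that have the largest norm. Its nonzero elements are the steepest descent directions at $x$ [2, 5]. We have
$$
D(x)=\operatorname*{Argmin}_{d\in\mathbb{R}^n}\Big\{f'(x,d)+\tfrac12\|d\|^2\Big\}. \tag{3.1}
$$
Indeed, $f'(x,d)=\min_{j\in R_2(x)}[f_1'(x,d)-\langle a^{2j},d\rangle]$, and
$$
f_1'(x,d)-\langle a^{2j},d\rangle+\tfrac12\|d\|^2\ge-\langle d(j),d\rangle+\tfrac12\|d\|^2\ge-\tfrac12\|d(j)\|^2,
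$$
with equality throughout exactly at $d=d(j)$.

Finally, $D(x)=\{0\}$ means that $\partial f_2(x)\subseteq\partial f_1(x)$. This holds if and only if $x$ is a local minimizer of $f$ [2, Proposition 4.2].

## 4 An Upper Bound on the Number of Steps

**Algorithm 4.1.** Steepest descent for DP functions.

*Step 1.* Choose $x^1\in\mathbb{R}^n$ and set $k:=1$.

*Step 2.* Choose $d^k=a^{2j_k}-v^k\in D(x^k)$, where $j_k\in R_2(x^k)$ and $v^k$ is the point of $\partial f_1(x^k)$ nearest to $a^{2j_k}$. If $d^k=0$, then stop: $x^k$ is a local minimizer.

*Step 3.* Compute
$$
\lambda_k=\sup\{\lambda\ge0:\ R_i(x^k+\lambda d^k)\subseteq R_i(x^k),\ i=1,2\}.
$$
If $\lambda_k=\infty$, then stop: $f$ is unbounded from below.

*Step 4.* Set $x^{k+1}:=x^k+\lambda_kd^k$, $k:=k+1$ and go to Step 2.

By a *step* we mean an execution of Step 4. The number $T(n,l_1,l_2)$ is the supremum of the number of steps over all DP functions on $\mathbb{R}^n$ with at most $l_1$ and $l_2$ pieces, all starting points and all choices in Step 2. It is nondecreasing in each argument.

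The next proposition supplements [2, Proposition 6.1].

**Proposition 4.2.** *Let $d^k\ne0$. Then $\lambda_k>0$, and there is a set $A_k\subseteq I_1$ with $1\le|A_k|\le n$ and $v^k\in\operatorname{conv}\{a^{1i}:i\in A_k\}$ such that:*

1. *for finite $\lambda\in[0,\lambda_k]$, the indices in $A_k$ and the index $j_k$ are active at $x^k+\lambda d^k$, and $f(x^k+\lambda d^k)=f(x^k)-\lambda\|d^k\|^2$;*
2. *$d^k\in D(x^k+\lambda d^k)$ for $\lambda\in[0,\lambda_k)$;*
3. *if $\lambda>\lambda_k$, then $f_1$ and $f_2$ are not both affine on $[x^k,x^k+\lambda d^k]$.*

*Proof.* Write $x,d,v,j$ for $x^k,d^k,v^k,j_k$. Continuity gives $\lambda_k>0$, and the two facts in Section 3 give 3). They also show that at $y=x+\lambda d$, $0<\lambda<\lambda_k$, the set $R_i(y)$ consists of those indices in $R_i(x)$ whose pieces have the largest slope along $d$. In particular, $\partial f_1(y)$ is the face of $\partial f_1(x)$ on which $\langle\cdot,d\rangle$ is maximal.

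Since $v$ is the projection of $a^{2j}$, it belongs to this face. The face lies in a hyperplane, so Carathéodory's theorem provides $A_k\subseteq R_1(y)$ with at most $n$ elements.

Let $j'\in R_2(x)$ and let $u$ be the projection of $a^{2j'}$ onto $\partial f_1(x)$. Then $\|a^{2j'}-u\|\le\|d\|$, and therefore
$$
\langle a^{2j'},d\rangle=\langle a^{2j'}-u,d\rangle+\langle u,d\rangle\le\|d\|^2+\langle v,d\rangle=\langle a^{2j},d\rangle. \tag{4.1}
$$
Thus $j\in R_2(y)$, and 1) follows by continuity.

If $j'\in R_2(y)$, then (4.1) is an equality, so $u\in\partial f_1(y)$. Hence the distance from $a^{2j'}$ to $\partial f_1(y)$ is at most $\|d\|$. The projection of $a^{2j}$ onto $\partial f_1(y)$ is still $v$. This proves 2). □

Each step now carries two labels, $A_k$ and $j_k$. A label can recur only if a slower step occurs.

**Proposition 4.3.** *Let $k<m$ be two steps of a run.*

1. *If $\|d^k\|\le\|d^s\|$ for all $s=k,\dots,m$, then $j_k\ne j_m$.*
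2. *If $\|d^m\|\le\|d^s\|$ for all $s=k,\dots,m$, then $A_k\ne A_m$.*

*Proof.* Put $q=k$ in the first case and $q=m$ in the second, and suppose that the labels in question coincide. Write $v^q=\sum_{i\in A_q}\theta_ia^{1i}$ as a convex combination and define
$$
e_1=f_1-\sum_{i\in A_q}\theta_i\varphi_{1i},\qquad e_2=f_2-\varphi_{2j_q}.
$$
These functions are convex and nonnegative, and $f-e_1+e_2$ is affine with gradient $-d^q$.

Let $x=x^k$ and $y=x^{m+1}$. In both cases $A_q=A_k$ and $j_q=j_m$, so $e_1(x)=e_2(y)=0$. Proposition 4.2 gives
$$
\sum_{s=k}^m\lambda_s\big(\|d^s\|^2-\langle d^q,d^s\rangle\big)=f(x)-f(y)-\langle d^q,y-x\rangle=-e_2(x)-e_1(y).
$$
Since $\|d^s\|\ge\|d^q\|$, the $s$-th term on the left is at least $\frac12\lambda_s\|d^s-d^q\|^2$. The right side is nonpositive. Hence $d^k=\dots=d^m$, and $e_1,e_2$ vanish at both $x$ and $y$.

It follows that $f_1$ and $f_2$ are affine on $[x^k,x^k+(\lambda_k+\dots+\lambda_m)d^k]$. This contradicts Proposition 4.2, 3). □

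**Theorem 4.4.** *Let $\nu=\min\{n,l_1\}$ and $\Phi=\sum_{i=1}^{\nu}\binom{l_1}{i}$. Then*
$$
1+T(n,l_1,l_2)\le\binom{\Phi+l_2}{l_2}\le\min\Big\{2^{l_1l_2},\ \Big(\frac{el_1}{\nu}\Big)^{\nu l_2}\Big\}.
$$

*Proof.* We claim that a finite block of consecutive steps with at most $\alpha$ distinct labels $A_k$ and at most $\beta$ distinct labels $j_k$ has length at most $\binom{\alpha+\beta}{\beta}-1$. If $\alpha=0$ or $\beta=0$, the block is empty.

In a nonempty block, choose a step $q$ with the least $\|d^q\|$. By Proposition 4.3, the label $A_q$ does not occur earlier in the block and the label $j_q$ does not occur later. By induction on $\alpha+\beta$, the length is at most
$$
\left[\binom{\alpha+\beta-1}{\beta}-1\right]+1+\left[\binom{\alpha+\beta-1}{\beta-1}-1\right]=\binom{\alpha+\beta}{\beta}-1.
$$
Taking $\alpha=\Phi$ and $\beta=l_2$ proves the first inequality. The second follows from $\binom{\Phi+l_2}{l_2}\le(\Phi+1)^{l_2}$ and $\Phi+1\le\min\{2^{l_1},(el_1/\nu)^\nu\}$. □

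## 5 Steepest Ascent on Unions of Faces

In this section and the next we use weighted norms $\|x\|^2=\sum_ix_i^2/\varepsilon_i^2$, and we call $\varepsilon_i>0$ the *weight* of the $i$-th coordinate. A rescaling of the coordinates turns such a norm into the Euclidean one.

Let $X$ be a finite union of polytopes and let $h\neq 0$ be a linear function. Denote by $K(x)$ the cone of feasible directions of $X$ at $x\in X$. Near $x$ the set $X$ coincides with $x+K(x)$, and only finitely many cones occur. Put
$$
D_X(x)=\operatorname*{Argmax}_{d\in K(x)}\Big\{h(d)-\tfrac12\|d\|^2\Big\}.
$$
Maximizing along rays shows that every $d\in D_X(x)$ satisfies
$$
h(d)=\|d\|^2,\qquad \|d\|\ge h(e)\quad\text{for all } e\in K(x) \text{ with } \|e\|=1. \tag{5.1}
$$
In particular, $0\in D_X(x)$ if and only if $x$ is a local maximizer of $h$ on $X$.

An *ascent path* is a continuous map $x:[0,\tau^*]\to X$ with finitely many affine pieces whose right derivative at each $\tau<\tau^*$ is a nonzero element of $D_X(x(\tau))$.

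### 5.1 Reduction to DP functions

**Proposition 5.1.** *Let $P$ be a polytope given by $m$ linear inequalities, and let $X$ be the union of $l$ nonempty faces of $P$, where $P$ itself counts as a face. After rescaling the coordinates, there is a DP function $f$ with $l_1=m+1$ and $l_2=l$ such that:*

1. *$f=-h$ on $X$, $\min f=-\max_Xh$, and every local minimizer of $f$ is a local maximizer of $h$ on $X$;*
2. *every run of Algorithm 4.1 from a point of $X$ traces an ascent path, with one affine piece per step, and ends at a local maximizer of $h$ on $X$.*

*Proof.* We may assume that the norm is Euclidean. Let $P=\{x:c_i(x)\le0,\ i=1,\dots,m\}$ with $c_i$ affine, and put $c^+=\max\{0,c_1,\dots,c_m\}$. Write the faces as $F_j=\{x\in P:\chi_j(x)=0\}$, where $\chi_j$ is affine and nonnegative on $P$.

Hoffman's bound [11] states that the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. Applied to $P$ and to $F_j$, it gives $C>0$ with
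$$
-\chi_j\le Cc^+,\qquad \operatorname{dist}(\cdot,F_j)\le C\big(c^++\max\{\chi_j,0\}\big)\le C(1+C)c^++C\chi_j .
$$
Let $L=2\|\nabla h\|$ and define
$$
f_1=LC(1+C)c^+,\qquad f_2=\max_j\,(h-LC\chi_j).
$$
Then $f=\min_jg_j$, where $g_j=f_1-h+LC\chi_j$ is convex, equals $-h$ on $F_j$, and satisfies $g_j\ge-h+L\operatorname{dist}(\cdot,F_j)$. Consequently
$$
f\ge-h+L\operatorname{dist}(\cdot,X),\qquad f=-h\ \text{ on }X. \tag{5.2}
$$

Projecting a point outside $F_j$ onto $F_j$ strictly decreases $g_j$. Hence $\min g_j=-\max_{F_j}h$, and all minimizers of $g_j$ lie in $F_j$. A local minimizer of $f$ minimizes each $g_j$ that equals $f$ there, so it lies in $X$. This proves 1).

Let $x\in X$. By (5.2), $f'(x,d)\ge-h(d)+L\operatorname{dist}(d,K(x))$, with equality on $K(x)$. If $d\notin K(x)$ and $d'$ is a nearest point of this cone, then $\|d'\|\le\|d\|$ and $f'(x,d')<f'(x,d)$. So (3.1) gives $D(x)=D_X(x)$.

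Along a step from $x$, the function $f+h$ is affine and vanishes on an initial interval. It therefore vanishes on the whole step, which stays in $X$ by (5.2). Since $X$ is bounded, $\lambda_k=\infty$ cannot occur. Now 2) follows from Proposition 4.2 and Theorem 4.4. □

### 5.2 Slow coordinates

Let $Z$ be a set of coordinates. A point $x\in X$ is *$Z$-stable* if it is a local maximizer of $h$ on the slice of $X$ obtained by fixing these coordinates.

**Proposition 5.2.** *Fix $X$, $h$, $\rho>0$ and the weights of the coordinates outside $Z$. There is $\bar\varepsilon>0$ such that the following hold for every ascent path, provided that the weights in $Z$ are at most $\bar\varepsilon$.*

1. *Each coordinate in $Z$ has total variation at most $\rho$ over the times at which $x(\tau)$ is not $Z$-stable.*
2. *Let $Z=\{z\}$, and let $J_0<J_1<\dots<J_M$ be disjoint closed intervals, each longer than $\rho$. Suppose that $z(0)\le\min J_0$ and $z(\tau^*)\ge\max J_M$. Then there are times $\tau_0<\dots<\tau_M$ such that $x(\tau_i)$ is $Z$-stable and $z(\tau_i)\in J_i$.*

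*Proof.* A point $x$ is not $Z$-stable exactly when $K(x)$ contains a unit vector $e$ with zero coordinates in $Z$ and $h(e)>0$. Choose one such vector for each of the finitely many cones concerned, and let $c>0$ be a lower bound for the values $h(e)$. It does not depend on the weights in $Z$.

At times when $x(\tau)$ is not $Z$-stable, (5.1) gives $h(\dot x)\ge c\|\dot x\|\ge c|\dot x_i|/\bar\varepsilon$ for $i\in Z$. Since $h$ increases along the path, the variation in 1) is at most $\bar\varepsilon(\max_Xh-\min_Xh)/c$. This is at most $\rho$ for small $\bar\varepsilon$.

For 2), take the first time at which $z=\max J_i$ and the last earlier time at which $z=\min J_i$. Between them $z$ stays in $J_i$ and changes by more than $\rho$, so a $Z$-stable point occurs. These time intervals are disjoint and ordered by $i$. □

### 5.3 An oscillating polytope

Fix an even integer $b\ge2$ and an integer $p\ge1$. Let $S(z)=\operatorname{dist}(bz,2\mathbb{Z})$ on $[0,1]$. Its $p$-th iterate is $S^p(z)=\operatorname{dist}(b^pz,2\mathbb{Z})$. Put
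$$
N=\frac{b^p}{2},\qquad J_i=\Big[\frac{i}{b^p},\frac{i+1/6}{b^p}\Big],\quad i=0,\dots,2N-1 .
$$
Then
$$
S^p\le\tfrac16\ \text{ on }J_i\text{ for even }i,\qquad S^p\ge\tfrac56\ \text{ on }J_i\text{ for odd }i,\qquad S^p(0)=S^p(1)=0. \tag{5.3}
$$

**Proposition 5.3.** *In the variables $y=(u_0,\dots,u_p,w_1,\dots,w_p)$ there are a polytope $Q$ given by $2p(b+1)+3$ inequalities, a linear function $\pi:Q\to[0,1]$, points $y(z)\in Q$ for $z\in[0,1]$, and a constant $\gamma>0$ such that:*

1. *$y(z)$ has $u_0=z$ and $u_p=S^p(z)$;*
2. *$\phi(z):=\pi(y(z))$ is Lipschitz and strictly increasing, with $\phi(0)=0$ and $\phi(1)=1$;*
3. *for $y\in Q$ and $u_0\le z\le1$,*
$$
\pi(y)\le\phi(z)-\gamma\,|u_p-S^p(z)|. \tag{5.4}
$$

*Proof.* Let $G_2$ be the linear interpolant of $-b^2z^2$ at the points $i/b$, and let $G_1=G_2+S$. The slope of $G_2$ drops by $2b$ at each interior node, so both functions are concave with at most $b$ pieces. The function $G=G_1+G_2$ has Lipschitz constant at most $4b^2$.

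Define $Q_0$ by $0\le u_i\le1$ for $i=0,\dots,p$ and
$$
u_i+w_i\le G_1(u_{i-1}),\qquad w_i\le G_2(u_{i-1}),\qquad i=1,\dots,p.
$$
Let $y(z)$ have coordinates $u_i=S^i(z)$ and $w_i=G_2(u_{i-1})$. With $\eta=1/(10b^2)$, put
$$
\pi_0(y)=u_0+\sum_{i=1}^p\eta^i(u_i+2w_i).
$$

For $y\in Q_0$ and $u_0\le z\le 1$, set $\sigma_0=z-u_0$ and $\sigma_i=G(u_{i-1})-u_i-2w_i$. The two nonnegative slacks at stage $i$ have sum $\sigma_i$ and difference $S(u_{i-1})-u_i$. Therefore
$$
\Delta_i:=|u_i-S^i(z)|\le\sum_{j=0}^ib^{i-j}\sigma_j .
$$
Since $4b^2\eta/(1-b\eta)\le1/2$, we obtain
$$
\pi_0(y(z))-\pi_0(y)\ge\sum_{j=0}^p\eta^j\sigma_j-4b^2\sum_{i=1}^p\eta^i\Delta_{i-1}\ge\frac12\sum_{j=0}^p\eta^j\sigma_j\ge\frac12\max\{\sigma_0,\eta^p\Delta_p\}.
$$
Taking $y=y(z')$ with $z'<z$ shows that the PWL function $\pi_0(y(z))$ is strictly increasing. It vanishes at $z=0$.

Put $\pi=\pi_0/\pi_0(y(1))$ and $Q=\{y\in Q_0:\pi(y)\ge0\}$. The variables $w_i$ are bounded above on $Q_0$, and the added inequality bounds them below. All the assertions follow. □

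**Corollary 5.4.** $\;1+T\big(2p+1,\ 2p(b+1)+4,\ 1\big)\ge b^p$.

*Proof.* Take $X=Q$ and $h=\pi$. Choose the weight of $u_0$ by Proposition 5.2 with $Z=\{u_0\}$ and $\rho<1/(6b^p)$, and apply Proposition 5.1.

A run from $y(0)$ ends at a maximizer of $\pi$ on $Q$, where $u_0=1$. It therefore passes successively through $Z$-stable points with $u_0\in J_0,\dots,J_{2N-1}$. The slices are convex, so $\pi=\phi(u_0)$ at these points, and (5.4) gives $u_p=S^p(u_0)$. By (5.3), the coordinate $u_p$ alternately rises and falls between them. This takes at least $2N-1$ steps. □

## 6 A Lower Bound on the Number of Steps

We now build $r$ nested loops, each of which is executed $N$ times. A separate copy of $Q$ for each loop would multiply the number of inequalities by $r$ and give only an exponential bound. We use a single copy instead. Each loop stores its state in two slow variables, releases $Q$ to the inner loops, and recovers it when they have finished.

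### 6.1 Construction

Let $\bar z=\max J_{2N-1}<1$. Fix $\bar\xi$ and $\kappa>0$ such that
$$
\phi(\bar z)+\kappa\le\bar\xi<1,\qquad \kappa\le\gamma/18. \tag{6.1}
$$

*The graph.* The graph $\Gamma_0$ consists of one edge $s_0t_0$, whose ends have level $0$. To obtain $\Gamma_r$ from $\Gamma_{r-1}$, add seven nodes $s_r,t_r,1_r,\dots,5_r$ of level $r$. Join them by the path
$$
t_{r-1}-1_r-2_r-3_r-4_r-5_r-s_{r-1}
$$
and by the two edges $s_r4_r$ and $4_rt_r$. Thus $\Gamma_r$ has $7r+2$ nodes and $8r+1$ edges.

*The polytope.* The variables of $P_r$ are $y$, a *counter* $(z_i,\xi_i)$ for each $i=1,\dots,r$, and a number $\mu_q$ for each node $q$ of $\Gamma_r$. We require
$$
y\in Q,\qquad \mu\ge0,\qquad \sum_q\mu_q=1,\qquad z_i\ge0\quad (i=1,\dots,r).
$$
For each $i=1,\dots,r$ we also impose the six inequalities in the table below. The right side of each inequality is the sum, over all nodes $q$, of $\mu_q$ times the entry for $q$.

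| node $q$ | $u_0-z_i\le$ | $\xi_i-\pi(y)\le$ | $u_p\le$ | $z_i\le$ | $\xi_i\le$ | $\xi_i\ge$ |
|---|---|---|---|---|---|---|
| level $<i$ | $1$ | $1$ | $1$ | $1$ | $\bar\xi$ | $0$ |
| $1_i,\ 2_i$ | $0$ | $\kappa$ | $1$ | $1$ | $\bar\xi$ | $0$ |
| $3_i,\ 4_i$ | $0$ | $\kappa$ | $1/3$ | $1$ | $\bar\xi$ | $0$ |
| $5_i$ | $0$ | $0$ | $2/3$ | $1$ | $\bar\xi$ | $0$ |
| $s_i$ | $0$ | $\kappa$ | $1/3$ | $0$ | $0$ | $0$ |
| $t_i$ | $0$ | $\kappa$ | $1/3$ | $1$ | $1$ | $1$ |
| level $>i$ | $1$ | $1$ | $1$ | $0$ | $0$ | $0$ |

Each edge $qq'$ of $\Gamma_r$ defines the face $\mu_q+\mu_{q'}=1$ of $P_r$. Let $X_r$ be the union of these $8r+1$ faces. For $x\in X_r$, we regard $\mu$ as a point of the graph, call it the *position* of $x$, and say that $x$ lies *over* it. Closed and half-open edges are denoted by $[q,q']$ and $[q,q')$.

When discussing level $r$ we omit the subscript $r$ from its nodes and its counter, and we write $s'=s_{r-1}$ and $t'=t_{r-1}$. The first row of the table shows that
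$$
\text{the part of }X_r\text{ over }\Gamma_{r-1}\text{ is }\ X_{r-1}\times[0,1]\times[0,\bar\xi]. \tag{6.2}
$$
Over the new edges all counters of lower levels vanish, with one exception. If $r\ge2$, then over $[t',1]$ we have $\xi_{r-1}=\mu_{t'}$ and $0\le z_{r-1}\le\mu_{t'}$.

*The objective.* Put $h_0=\mu_{t_0}$. Suppose that $h_{r-1}$ takes a constant value $h^-$ over $s'$ and a constant value $h^+>h^-$ over $t'$. Define
$$
H_q=h^++q\quad(q=1,2,3,4),\qquad H_5=h^--1,\qquad H_s=H_t=H_4-1.
$$
Choose $\alpha>0$ so that
$$
\alpha\kappa>2(H_4-H_5),\qquad \alpha(1-\bar\xi)>1, \tag{6.3}
$$
and set
$$
h_r=h_{r-1}+\alpha\xi+\sum_{q\text{ of level }r}H_q\mu_q .
$$
Then $h_r$ equals $H_s$ over $s$ and $H_s+\alpha$ over $t$, so the recursion can continue.

Over each new edge, $h_r-\alpha\xi$ is an affine function of the position alone. Its values at the nodes are $H_q$ at level $r$, $h^-$ at $s'$, and $h^+$ at $t'$. It increases in the following directions:
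$$
s\to4,\qquad 5\to4,\qquad 5\to s',\qquad t'\to1\to2\to3\to4,\qquad t\to4. \tag{6.4}
$$

### 6.2 Analysis of ascent paths

**Proposition 6.1.** *There are points of $X_r$ over every node. The local maximizers of $h_r$ on $X_r$ are exactly the points over $t_r$, and they are global maximizers.*

*Proof.* This is clear for $r=0$. Let $r\ge1$. With the lower counters equal to zero, the following values of $(y,z,\xi)$ are feasible: $(y(0),0,0)$ over $s$, $(y(1),1,1)$ over $t$, and $(y(1),1,\bar\xi)$ over each of $1,\dots,5$. By (6.2) and induction, there are also points with $\xi=\bar\xi$ over every node of $\Gamma_{r-1}$.

Over each new edge other than $[4,t]$ we have $\xi\le\bar\xi$. On the corresponding face, $h_r$ is therefore maximized only over the head of the arrow in (6.4). Over $[4,t]$ we have
$$
h_r\le\alpha\bar\xi+H_4+\mu_t\big(\alpha(1-\bar\xi)-1\big),
$$
with equality over $t$. By (6.3), the maximum on this face is attained only over $t$.

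A local maximizer maximizes $h_r$ on each of the convex faces that contain it. Hence it lies over no point of a new edge, except possibly $s'$ or $t$. If it lay over $\Gamma_{r-1}$, then by (6.2) and induction it would lie over $t'$, which has just been excluded. So it lies over $t$. Since $X_r$ is compact and $h_r$ is constant over $t$, the proof is complete. □

**Proposition 6.2.** *The weights can be chosen so that the position of every ascent path in $X_r$ that starts over $s_r$ and ends over $t_r$ traverses the edge from $s_0$ to $t_0$ at least $N^r$ times.*

*Proof.* The case $r=0$ is trivial. Let $r\ge1$. Keep the weights chosen for $X_{r-1}$ and give weight $1$ to the new coordinates $\mu_q$. Let $L_\phi$ be a Lipschitz constant of $\phi$, and choose $\rho>0$ with
$$
\rho<\frac1{6b^p},\qquad (1+L_\phi)\rho<\kappa.
$$
Apply Proposition 5.2 with $Z=\{z,\xi\}$ and give $\xi$ the resulting weight $\bar\varepsilon$. Then apply it with $Z=\{z\}$ and give $z$ a weight below both thresholds. Its conclusions now hold for both sets $Z$. Note that a $\{z\}$-stable point is also $\{z,\xi\}$-stable.

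Fix an ascent path from over $s$ to over $t$, and define two parts of the graph:
$$
U=[5,s']\cup\Gamma_{r-1}\cup[t',1]\cup[1,2),\qquad W=[s,4]\cup[4,t]\cup[4,5).
$$
The sets $U$, $[2,3)$, $[3,4)$ and $W$ partition $\Gamma_r$.

*Claim 1. In the interior of $[1,2]$ the position moves strictly towards $2$. In the interior of $[3,4]$ it moves strictly towards $4$.*

The two ends of each of these edges have the same entries in the table. The face is therefore an orthogonal product of the edge and a polytope. Over the interior of the edge, the problem defining $D_{X_r}$ splits accordingly, and the claim follows from (6.4).

*Claim 2. No point of the path over $U$ is $\{z,\xi\}$-stable.*

A point is not $\{z,\xi\}$-stable if one of the faces containing it has a point with the same $(z,\xi)$ and larger $h_r$. For a point over $[5,s')$, such a point exists over $s'$ by (6.2). For a point over $[1,2)$, it suffices to move the position to $2$. Points over $\Gamma_{r-1}\setminus\{t'\}$ are not $\{z,\xi\}$-stable by (6.2) and Proposition 6.1.

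For a point over $[t',1)$, use the point over $1$ with $y=y(z)$, the same $(z,\xi)$, and zero lower counters. It is feasible if $\xi\le\phi(z)+\kappa$. So it remains to show that
$$
\xi<\phi(z)+\kappa\quad\text{whenever the position of the path is in }[t',1]. \tag{6.5}
$$

Suppose that (6.5) first fails at time $\tau''$. The position starts outside $U$, and by Claim 1 it can enter $U$ only through node $5$. Let $\tau'<\tau''$ be the last earlier time at this node. The position stays in $U$ on $[\tau',\tau'']$.

By the preceding paragraphs, no point of the path on $[\tau',\tau'')$ is $\{z,\xi\}$-stable. Hence $z$ and $\xi$ each change by at most $\rho$ on this interval. Over node $5$, the table and (5.4) give $\xi\le\pi(y)\le\phi(z)$. At time $\tau''$ we therefore have
$$
\xi\le\phi(z)+(1+L_\phi)\rho<\phi(z)+\kappa.
$$
This contradiction proves the claim.

*Claim 3. Let $x$ be a $\{z\}$-stable point of the path with $z\in J_i$. If $i$ is even, its position is in $W$. If $i$ is odd, its position is in $[2,3)$.*

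Claim 2 excludes $U$. The set $[3,4)$ is excluded because the position can be moved to $4$ with the other coordinates fixed. Over $[2,3)$ and $W$ we have $u_0\le z$, so (5.4) and (6.1) give
$$
\xi\le\pi(y)+\kappa\le\phi(z)+\kappa\le\bar\xi. \tag{6.6}
$$

Let $i$ be even. By (5.3), the point over $3$ with the same $z$, $y=y(z)$ and $\xi=\phi(z)+\kappa$ is feasible. By (6.4) and (6.6), it has larger $h_r$ than any point over $[2,3)$ with this $z$. So the position of $x$ is in $W$.

Let $i$ be odd. If the position is in $[s,4)$ or $(4,t]$, move it to $4$ and keep the other coordinates. This preserves feasibility by (6.6) and increases $h_r$, so $x$ is not $\{z\}$-stable.

Finally, let $i$ be odd and let the position be in $[4,5)$. Then $u_p\le2/3$, while $S^p(z)\ge5/6$. By (5.4) and (6.1),
$$
0\le\xi\le\phi(z)-\gamma/6+\kappa\le\phi(z)-2\kappa .
$$
Consider the auxiliary point $\hat x$ with the same $z$, zero lower counters, and
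$$
\hat\mu_4=-1,\qquad \hat\mu_5=2,\qquad \hat y=y(z),\qquad \hat\xi=\phi(z)-\kappa,
$$
the other $\hat\mu_q$ being zero. At $\hat x$ the six right sides of level $r$ are $0,-\kappa,1,1,\bar\xi,0$, and those of lower levels are the same as at $x$. Thus $\hat x$ satisfies all constraints of the face except $\mu_4\ge0$.

Since $\mu_4>0$ at $x$, a short move from $x$ towards $\hat x$ is feasible. By (6.3),
$$
h_r(\hat x)-h_r(x)\ge\alpha\kappa-2(H_4-H_5)>0.
$$
So $x$ is not $\{z\}$-stable, and the claim is proved.

We can now count traversals. The path starts with $z=0$. At its end $1=\xi\le\phi(z)+\kappa$, so $z>\bar z$ by (6.1). Proposition 5.2 and Claim 3 give times $\tau_0<\dots<\tau_{2N-1}$ at which the position is alternately in $W$ and in $[2,3)$.

Between $\tau_{2i}$ and $\tau_{2i+1}$ the position passes from $W$ to $[2,3)$. By Claim 1 it cannot do so along the edge from $4$ to $3$. The graph $\Gamma_{r-1}$ is attached to the rest of $\Gamma_r$ only at $s'$ and $t'$. Hence there is a subinterval during which the position stays in $\Gamma_{r-1}$, starts at $s'$, and reaches $t'$ only at the end.

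On this subinterval the velocity is a feasible direction of the orthogonal product (6.2). It maximizes $h_r(d)-\frac12\|d\|^2$ over all feasible directions of $X_r$, and hence over those of the product. Its component in $X_{r-1}$ therefore belongs to $D_{X_{r-1}}$, and it is nonzero by Proposition 6.1.

So the projection of this part of the path is an ascent path in $X_{r-1}$ from over $s'$ to over $t'$. By induction, each of the $N$ subintervals contains at least $N^{r-1}$ traversals. □

### 6.3 The worst case

**Theorem 6.3.** *Let $b\ge2$ be even and let $p,r\ge1$. There are a DP function with*
$$
n=2p+9r+3,\qquad l_1=2p(b+1)+14r+8,\qquad l_2=8r+1
$$
*and a starting point from which Algorithm 4.1 makes at least $(b^p/2)^r$ steps, whatever choices are made in Step 2. The function attains its minimum, and all its local minimizers are global.*

*Proof.* The polytope $P_r$ has $(2p+1)+2r+(7r+2)$ variables. Counting the equation $\sum_q\mu_q=1$ as two inequalities, it is given by
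$$
\big(2p(b+1)+3\big)+7r+(7r+2)+2
$$
inequalities. Apply Proposition 5.1 to $X_r$ and $h_r$, with the weights of Proposition 6.2. The assertions on minimizers follow from Proposition 6.1.

A run that starts over $s_r$ ends over $t_r$. By Proposition 6.2, the coordinate $\mu_{t_0}$ rises from $0$ to $1$ at least $N^r$ times during the run. It is affine on each step, so there are at least $N^r$ steps. □

**Theorem 6.4.** *There is an absolute constant $c>0$ with the following property. If $l_1\ge2$ and $1\le l_2\le\nu=\min\{n,l_1\}$, then*
$$
\Big(\frac{el_1}{\nu}\Big)^{c\,\nu l_2}\le1+T(n,l_1,l_2)\le\Big(\frac{el_1}{\nu}\Big)^{\nu l_2}.
$$
*The lower bound is attained on functions all of whose local minimizers are global. In particular, $1+T(n,l_1,l_2)=2^{\Theta(l_1l_2)}$ whenever $n\ge l_1\ge\max\{2,l_2\}$.*

*Proof.* The upper bound is Theorem 4.4. We prove the lower bound with $c=1/(3\cdot4096)$.

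Suppose first that $\nu<64$. A convex function of one variable with successive slopes $-(l_1-1),\dots,-1,0$ gives $1+T\ge l_1\ge(el_1)^{1/3}$. This suffices because $\nu l_2<4096$.

Now let $\nu\ge64$ and put
$$
p=\lfloor\nu/16\rfloor,\qquad b=2\lfloor l_1/\nu\rfloor,\qquad r=\lfloor l_2/64\rfloor.
$$
Then $2p+9r+3\le n$, $8r+1\le l_2$, and
$$
2p(b+1)+14r+8\le\Big(\frac38+\frac{14}{64}+\frac18\Big)l_1\le l_1.
$$
Moreover, $p-1\ge\nu/32$ and $b^3\ge el_1/\nu$.

If $l_2<64$, Corollary 5.4 gives $1+T\ge b^p\ge b^{\nu l_2/4096}$. If $l_2\ge64$, then $r\ge l_2/128$, and Theorem 6.3 gives $T\ge b^{(p-1)r}\ge b^{\nu l_2/4096}$.

Up to dummy variables, each function used is either convex or given by Theorem 6.3, so its local minimizers are global. □

**Remark 6.5.** For fixed $n$ and fixed $l_2\le n$, Theorem 6.4 gives $T(n,l_1,l_2)=l_1^{\Theta(nl_2)}$ as $l_1\to\infty$, with absolute constants in the exponent. The exponent is of order $n$ for convex functions and of order $n^2$ when $f_2$ has $n$ pieces.

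## 7 Illustrative Examples

**Example 7.1.** Consider
$$
f(x)=\max\{-8x_1+2x_2,\ -4x_1-2x_2-44,\ x_2-149\}-\max\{x_2,-x_2\}.
$$
Starting from $(-8,1)$, Algorithm 4.1 makes the following steps.

| $k$ | $x^k$ | $f(x^k)$ | $A_k$ | $j_k$ | $d^k$ | $\lVert d^k\rVert^2$ | $\lambda_k$ |
|---|---|---|---|---|---|---|---|
| 1 | $(-8,1)$ | $65$ | $\{1\}$ | $1$ | $(8,-1)$ | $65$ | $1$ |
| 2 | $(0,0)$ | $0$ | $\{1\}$ | $2$ | $(8,-3)$ | $73$ | $1$ |
| 3 | $(8,-3)$ | $-73$ | $\{2\}$ | $2$ | $(4,1)$ | $17$ | $3$ |
| 4 | $(20,0)$ | $-124$ | $\{2\}$ | $1$ | $(4,3)$ | $25$ | $1$ |

It stops at the local minimizer $(24,3)$, where $f=-149$. The slope is not monotone, and the first piece of $f_2$ is abandoned and later used again. As Proposition 4.3 requires, this return is accompanied by a step slower than the first.

**Example 7.2.** Take $b=2$, $p=101$ and $r=20$ in Theorem 6.3. Then $n=385$, $l_1=894$ and $l_2=161$, and Algorithm 4.1 makes at least $2^{2000}$ steps. There are at most $2^{1055}$ pairs $(R_1(x),R_2(x))$, so one pair occurs at no fewer than $2^{945}$ iterates. On the same function, Algorithm 6.3 of [2] reaches a global minimizer after solving at most $161$ convex subproblems.

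## 8 Conclusions

We have bounded the number of breakpoint steps of steepest descent on a DP function in terms of the dimension and the numbers of pieces alone. For $l_1\ge2$ and $l_2\le\min\{n,l_1\}$, the bound is sharp up to a constant factor in the exponent. Following the steepest descent path can take far more steps than there are active sets, even when all local minimizers are global. This supports the choice made in [2] of solving each selected convex subproblem to optimality.

We have not optimized the constant in the exponent or estimated the size of the coefficients in the lower bound. We also have no matching bounds when $l_2$ is much larger than $\min\{n,l_1\}$. In particular, we do not know whether $T(n,l,l)$ is polynomial in $l$ for a fixed $n\ge3$.
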